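# THE (1/3)RD RULE CHARACTERIZES THE FASTICA ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The average inter-channel interference (ICI) of the kurtosis-based FastICA algorithm is known to decay as $(1/3)^t$. This paper asks whether any other update could do better with the same information. We consider all smooth fixed-point rules that form the next separating vector from the current vector and its kurtosis gradient. For any number of sources, the best source-independent rate is exactly 1/3 when the kurtoses may have either sign. Moreover, FastICA is the only smooth coordinate-free and scale-free rule that attains this rate, and two-source mixtures suffice to single it out. When the kurtoses share a sign, FastICA is not optimal. The best rate is then exactly 1/4, or 6.02dB per iteration, and a step size of 3/2 attains it.

## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is a standard tool for independent component analysis and blind source separation. Its kurtosis-based version converges cubically near a solution. Its behavior averaged over the initial vector is quite different. Douglas observed [2], and proved for two sources [3], that the average ICI follows the "(1/3)rd Rule"

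$$E\{ICI_t\}\approx \tfrac13\,E\{ICI_{t-1}\}. \tag{1}$$

Douglas, Yuan, and Oja extended the analysis to $m$ sources [4]. As explained in [3], the average is governed by the few runs that linger near a saddle point.

Many modifications of the update have been studied. Hyvärinen introduced a step size to stabilize it [5], and Regalia and Kofidis related step sizes to monotonic convergence [6]. Shen, Kleinsteuber, and Hüper placed FastICA in a family of scalar-shift updates and studied their local order of convergence [7]. Zarzoso and Comon used an exact line search, which requires additional moments [8]. Tests for saddle points and false convergence are discussed in [9, 10]. To our knowledge, none of this work compares updates by the rate in (1), and no lower bound on that rate is known for a class of algorithms. We therefore ask:

*Is 1/3 the best average rate that a fixed-point algorithm can have, and which algorithms have it?* We prove the following results:

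1. For every $m\ge2$, no smooth memoryless rule has a source-independent rate below 1/3.
2. If the kurtoses share a sign, the optimal rate is 1/4. It is attained by an update that costs the same as FastICA and converges only linearly near a solution.
3. Among smooth rules that do not depend on the coordinates or on the length of the gradient, every rule other than FastICA has a rate strictly worse than 1/3 on some two-source mixture.

We now fix notation. The prewhitened signal is $\mathbf v=\sum_{i=1}^m s_i\mathbf a_i$. The $\mathbf a_i$ are an orthonormal basis of $\mathbb R^m$, and the $s_i$ are independent with zero means, unit variances, and kurtoses $\kappa_i\neq0$. Every non-zero value in $[-2,\infty)$ is a possible kurtosis. We call $\{\mathbf a_i,\kappa_i\}$ a *mixture*. For a unit vector $\mathbf w$ with output $y=\mathbf w^T\mathbf v$, one pass over the data gives

$$\mathbf g(\mathbf w)=E\{y^3\mathbf v\}-3\mathbf w=\sum_{i=1}^m\kappa_ic_i^3\,\mathbf a_i,\qquad c_i=\mathbf a_i^T\mathbf w. \tag{2}$$

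FastICA takes $\mathbf w_{t+1}\propto\mathbf g(\mathbf w_t)$. As in [3], expectations over the data are exact, and performance is measured by

$$ICI_t=\frac{1-\max_i c_{i,t}^2}{\max_i c_{i,t}^2}. \tag{3}$$

The initial vector $\mathbf w_0$ is uniformly distributed on the unit sphere. We identify $\mathbf w$ with $-\mathbf w$, and call the $\pm\mathbf a_i$ the *separating directions*.

## 2. STUDYING THE AVERAGE PERFORMANCE OF GENERAL FIXED-POINT RULES

Let $\mathcal M_m$ be the class of all $m$-source mixtures. Let $\mathcal M_m^+$ and $\mathcal M_m^-$ be the subclasses in which all kurtoses are positive and negative, respectively. A *rule* for one of these classes is an iteration

$$\mathbf w_{t+1}=F(\mathbf w_t)=\Phi(\mathbf w_t,\mathbf g(\mathbf w_t)) \tag{4}$$

with two properties:

1. *Smoothness:* $\Phi$ is a $C^1$ map from pairs $(\mathbf w,\mathbf g)$ with $\|\mathbf w\|=1$ and $\mathbf g\ne\mathbf 0$ to lines through the origin, and $\Phi(-\mathbf w,-\mathbf g)=\Phi(\mathbf w,\mathbf g)$.
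2. *Correctness:* For each mixture in the class, every separating direction is a Lyapunov-stable fixed point of $F$.

The map $\Phi$ is the same for all mixtures in the class. Some restriction on memory, as in (4), is needed for our question to make sense, since finitely many evaluations determine the cubic polynomial in (2).

An example is the stabilized update of [5] with step size $0<\eta<2$:

$$\mathbf w_{t+1}\propto\eta\,\mathbf g(\mathbf w_t)+(1-\eta)\,[\mathbf w_t^T\mathbf g(\mathbf w_t)]\,\mathbf w_t. \tag{5}$$

Its derivative at each separating direction is $(1-\eta)\mathbf I$, and $\eta=1$ gives FastICA.

The *average rate* of a rule on a mixture is

$$\rho=\limsup_{t\to\infty}\,(E\{ICI_t\})^{1/t}. \tag{6}$$

Its *source-independent rate* $\rho^*$ is the supremum of $\rho$ over the class.

The following lemma bounds $\rho$ by local quantities. It is a standard kind of estimate in dynamical systems; part (a) is a simple case of the relation between multipliers and escape rates [11, 12]. We include a proof because $F$ need not be invertible.

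**Lemma 1:** *(a) Let $\mathbf p$ be a non-separating fixed point of the $k$th iterate $F^k$. Suppose that $DF^k(\mathbf p)$ has one simple eigenvalue $\lambda$ with $|\lambda|>1$ and all its other eigenvalues inside the unit circle. Then $\rho\ge|\lambda|^{-1/k}$. If $m=2$ and the only eigenvalue has modulus at most one, then $\rho=1$.*

*(b) If $DF$ has spectral radius $r$ at a separating direction, then $\rho\ge r^2$.*

*Proof:* For (a), choose coordinates $(x_1,\mathbf x_2)$ centered at $\mathbf p$ and a norm such that $DF^k(\mathbf p)=\mathrm{diag}(\lambda,\mathbf B)$ with $\|\mathbf B\|<1$. Use the maximum of the norms of the two components. Given a small $\epsilon>0$, take a ball $U$ of radius $\delta$ on which $DF^k$ is within $\epsilon$ of this matrix and the ICI is bounded away from zero.

Consider a curve in $U$ that is a graph over $|x_1|\le\delta$ with slope at most one. The map $F^k$ stretches its first coordinate by a factor between $|\lambda|-\epsilon$ and $|\lambda|+\epsilon$. The image has slope at most one, satisfies $\|\mathbf x_2\|\le\delta$, and has its endpoints beyond the opposite faces $x_1=\pm\delta$. It therefore contains another such graph.

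By induction, each segment $\mathbf x_2=\text{const}$ of $U$ contains an interval of length at least $2\delta(|\lambda|+\epsilon)^{-n}$ that stays in $U$ for $n$ applications of $F^k$. Integrating over $\mathbf x_2$ gives $E\{ICI_{kn}\}\ge c\,(|\lambda|+\epsilon)^{-n}$ with $c>0$. If $m=2$ and $|\lambda|\le1$, use the interval $|x_1|\le\delta(1+\epsilon)^{-n}$ instead. Now let $\epsilon\to0$.

For (b), assume $r>0$. Split the coordinates as $(\mathbf x_1,\mathbf x_2)$, where $\mathbf x_1$ belongs to the eigenvalues of modulus $r$. For small $\epsilon$, there are norms in which $DF$ multiplies $\|\mathbf x_1\|$ by at least $r-\epsilon$ and $\|\mathbf x_2\|$ by at most $r-3\epsilon$. Near the fixed point, $F$ then preserves the cone $\|\mathbf x_2\|\le\|\mathbf x_1\|$ and multiplies $\|\mathbf x_1\|$ by at least $r-2\epsilon$ on it. By stability, this applies for all time on an open set of initial vectors. Since the ICI is comparable to $\|\mathbf x\|^2$, we get $\rho\ge(r-2\epsilon)^2$. ∎

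## 3. LIMITS ON THE AVERAGE RATE OF ANY RULE

A rule must respond in the same way to a nearly radial gradient whether it is close to a solution or close to an unstable orbit. This leads to the following bounds.

**Theorem 1:** *Let $m\ge2$. Every rule for $\mathcal M_m^+$ or $\mathcal M_m^-$ has $\rho^*\ge1/4$. Every rule for $\mathcal M_m$ has $\rho^*\ge1/3$.*

*Proof:* Let $\kappa=1$ for $\mathcal M_m^+$, and let $\kappa=-1$ for the other two classes. Fix a unit vector $\mathbf w$. For small $\mathbf x,\mathbf z\in\mathbf w^\perp$ and $\tau$ near one, define $H\in\mathbf w^\perp$ by

$$\Phi\left(\frac{\mathbf w+\mathbf x}{\|\mathbf w+\mathbf x\|},\ \tau\kappa(\mathbf w+\mathbf z)\right)=\text{the line through }\mathbf w+H(\mathbf x,\mathbf z,\tau).$$

Every direction is a separating direction with kurtosis $\tau\kappa$ for some mixture in the class. Hence $H(\mathbf x,\mathbf x,\tau)=\mathbf x$, and the partial derivatives at $(\mathbf 0,\mathbf 0,1)$ have the form

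$$H_{\mathbf x}=\mathbf M,\qquad H_{\mathbf z}=\mathbf I-\mathbf M,\qquad H_\tau=\mathbf 0. \tag{7}$$

The operator $\mathbf M=\mathbf M(\mathbf w)$ on $\mathbf w^\perp$ is continuous in $\mathbf w$, and $\mathbf M(-\mathbf w)=\mathbf M(\mathbf w)$.

We claim that some $\mathbf M(\mathbf w)$ has a real eigenvalue. A real operator without real eigenvalues determines a complex structure, which acts as $\pm i$ on its spectral subspaces for the upper and lower half-planes. It thus determines an orientation, and does so continuously. If the claim failed, the spaces $\mathbf w^\perp$ would be continuously oriented, with the same orientation at $\mathbf w$ and $-\mathbf w$. The sign of the determinant of $\mathbf w$ followed by an oriented basis of $\mathbf w^\perp$ would then be continuous and odd on the sphere, which is impossible.

Fix such a $\mathbf w$ and a unit vector $\mathbf u\in\mathbf w^\perp$ with $\mathbf M\mathbf u=(1-\eta)\mathbf u$. Write $x_u=\mathbf u^T\mathbf x$. Adding a multiple of $\mathbf u\mathbf u^T$ to $\mathbf M$ changes only the eigenvalue belonging to $\mathbf u$, because it does not change the induced map on $\mathbf w^\perp/\mathbb R\mathbf u$. We now test the rule on three kinds of mixtures.

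*A solution at $\mathbf w$.* Take $\mathbf a_1=\mathbf w$ and all $\kappa_i=\kappa$. Then $\mathbf z=O(\|\mathbf x\|^3)$, so $DF(\mathbf w)=\mathbf M$. By Lemma 1(b), we are done unless all eigenvalues of $\mathbf M$ lie inside the unit circle. We assume this from now on. Thus $0<\eta<2$ and

$$\rho^*\ge(1-\eta)^2. \tag{8}$$

*A saddle point at $\mathbf w$.* Take $\mathbf a_{1,2}=(\mathbf w\pm\mathbf u)/\sqrt2$ and all $\kappa_i=2\kappa$. At $\mathbf w+\mathbf x$, the cubic polynomial in (2) equals $\kappa[(1+3x_u^2)\mathbf w+3x_u\mathbf u]+O(\|\mathbf x\|^3)$. Hence $\mathbf w$ is a non-separating fixed point, and by (7),

$$DF(\mathbf w)=\mathbf M+3(\mathbf I-\mathbf M)\mathbf u\mathbf u^T=\mathbf M+3\eta\,\mathbf u\mathbf u^T.$$

The eigenvalue belonging to $\mathbf u$ is $1+2\eta$. Lemma 1(a) gives

$$\rho^*\ge\frac1{1+2\eta}. \tag{9}$$

The bound (9) is at least 1/4 for $\eta\le3/2$, and (8) is at least 1/4 for $\eta\ge3/2$. This proves the first assertion.

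*A two-cycle near $\mathbf w$.* For the class $\mathcal M_m$, take $\mathbf a_1=\mathbf w$, $\mathbf a_2=\mathbf u$, $\kappa_2=K>0$, and all other $\kappa_i=-1$. Then

$$\mathbf z=-Kx_u^3\,\mathbf u+\sum_{i\ge3}(\mathbf a_i^T\mathbf x)^3\mathbf a_i,\qquad\tau=(1+\|\mathbf x\|^2)^{-3/2}.$$

Use the rescaled coordinate $\mathbf X=\sqrt K\,\mathbf x$. By (7) and the continuity of $DH$, the iteration converges as $K\to\infty$, in $C^1$ on compact sets, to

$$\mathbf X\mapsto\mathbf M\mathbf X-\eta X_u^3\,\mathbf u. \tag{10}$$

This map exchanges the two points $\pm\sqrt{(2-\eta)/\eta}\;\mathbf u$. Its derivative at both is $\mathbf M-3(2-\eta)\mathbf u\mathbf u^T$. The eigenvalue belonging to $\mathbf u$ is $-(5-2\eta)<-1$, and the others lie inside the unit circle.

The two-cycle is therefore hyperbolic, and it persists for large $K$ with eigenvalues tending to those for (10). Its points are non-separating. Applying Lemma 1(a) with $k=2$ and letting $K\to\infty$ gives

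$$\rho^*\ge\frac1{5-2\eta}. \tag{11}$$

The denominators in (9) and (11) sum to six, so one of them is at most three. ∎

*Implications:* Every rule has an effective step size $\eta$. Increasing it speeds the escape from saddle points between sources of like sign, but slows the escape from two-cycles between sources of opposite sign. A rule for $\mathcal M_m$ with $\rho^*=1/3$ must have $\eta=1$. Without opposite signs, the competition is between (8) and (9), which balance at $\eta=3/2$.

## 4. RULES THAT ATTAIN THE LIMITS

For $\eta=3/2$, the update (5) reads

$$\mathbf w_{t+1}\propto E\{y_t^3\mathbf v\}-\left(2+\tfrac13E\{y_t^4\}\right)\mathbf w_t. \tag{12}$$

Since $E\{y_t^4\}=\mathbf w_t^TE\{y_t^3\mathbf v\}$, it needs no data averages beyond those of FastICA. The next theorem shows that both bounds of Theorem 1 are sharp. The rate in part (a) is due to [3, 4], and we include a short proof for completeness.

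**Theorem 2:** *(a) For every mixture, FastICA satisfies*

$$E\{ICI_t\}\le\frac{m(m-1)}{2\pi}\left(\frac13\right)^t. \tag{13}$$

*(b) Suppose that the kurtoses share a sign, and let $K=\max_{i,j}\kappa_i/\kappa_j$. Then the update (12) satisfies*

$$E\{ICI_t\}\le\frac{(m-1)(mK)^{3/2}}{12}\,(t+2)\left(\frac14\right)^t. \tag{14}$$

*Proof:* Each ratio $c_{i,0}/c_{j,0}$ with $i\ne j$ is standard Cauchy. Hence $\log(c_{i,0}^2/c_{j,0}^2)$ has p.d.f. $1/(2\pi\cosh(x/2))\le1/(2\pi)$.

For FastICA, $\log(c_{i,t}^2/c_{j,t}^2)$ is $3^t$ times this variable plus a constant, so its p.d.f. is at most $3^{-t}/(2\pi)$. Taking expectations in

$$ICI_t\le\sum_{i<j}\exp\left(-\left|\log(c_{i,t}^2/c_{j,t}^2)\right|\right)$$

gives (13).

For (b), we may take all $\kappa_i>0$, because reversing their signs only reverses the sign of (5). Almost surely, the numbers $\kappa_ic_{i,0}^2$ are positive and distinct. Let $\ell$ index the largest, and define at each iteration

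$$r_i=\frac{\kappa_ic_i^2}{\kappa_\ell c_\ell^2},\qquad b=\sum_ic_i^2r_i,\qquad q_i=\frac{3r_i-b}{3-b}.$$

With primes denoting the next iteration, the update is

$$\frac{c_i'}{c_\ell'}=q_i\,\frac{c_i}{c_\ell},\qquad r_i'=q_i^2\,r_i. \tag{15}$$

If all $r_i\le1$, then $0<b\le1$ and $-1/2\le q_i\le r_i$. Thus $r_i\le1$ holds at all iterations, and

$$r_i'\le r_i/4\quad\text{whenever }r_i\le1/2. \tag{16}$$

The same bounds give $q_i^2\le(1+3r_i)/4$, and therefore

$$\left(\frac{c_\ell}{c_\ell'}\right)^2=\sum_ic_i^2q_i^2\le\frac{1+3b}4. \tag{17}$$

Now suppose that $r_i>1/2$, and put $\beta=3/(3-b)\ge1$. Bernoulli's inequality gives $0<q_i=1-\beta(1-r_i)\le r_i^\beta$, so $r_i'\le r_i^{1+2\beta}$. Moreover,

$$1+2\beta=1+\frac6{3-b}\ \ge\ 2\sqrt{1+3b}\ \ge\ 4\left|\frac{c_\ell}{c'_\ell}\right|.$$

The first inequality holds because its left side is convex in $b$, its right side is concave, and the two are tangent at $b=1$. The second is (17). We conclude that

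$$|c_\ell'|\log\frac1{r_i'}\ \ge\ 4\,|c_\ell|\log\frac1{r_i}\quad\text{whenever }r_i>1/2. \tag{18}$$

Fix $i\ne\ell$. Up to and including the first iteration at which $r_i\le1/2$, (18) gives $\log(1/r_{i,t})\ge4^t|c_{\ell,0}|\log(1/r_{i,0})$. Since $e^{-x}\le1/(ex)$ for $x>0$, this implies

$$r_{i,t}\le\frac{4^{-t}}{e\,|c_{\ell,0}|\log(1/r_{i,0})}. \tag{19}$$

By (16), the bound (19) holds at all later iterations as well.

Some $c_{j,0}^2$ is at least $1/m$, so the choice of $\ell$ gives $c_{\ell,0}^2\ge1/(mK)$. Set $\epsilon=\sqrt{mK}\,4^{-t}/e$ and $X_{ij}=\log[\kappa_ic_{i,0}^2/(\kappa_jc_{j,0}^2)]$. Then

$$ICI_t\le K\sum_{i\ne\ell}r_{i,t}\le K\sum_{i<j}\min\left(1,\frac{\epsilon}{|X_{ij}|}\right). \tag{20}$$

The p.d.f. of $X_{ij}$ is at most $1/(2\pi)$. Under this constraint, the mean of each term in the last sum is largest for the uniform distribution on $[-\pi,\pi]$. It is therefore at most

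$$\frac\epsilon\pi\left(1+\max\left\{0,\log\frac\pi\epsilon\right\}\right)\le\frac{1.4\,\epsilon\,(t+2)}\pi\le\frac{\sqrt{mK}}6\,(t+2)\,4^{-t},$$

where we have used $mK\ge2$. Summing over the $m(m-1)/2$ pairs gives (14). ∎

*Implications:*

1. For every $m\geq 2$, the smallest possible $\rho^*$ is exactly 1/3 on $\mathcal M_m$ and exactly 1/4 on $\mathcal M_m^\pm$. The update (12) does not need to know which sign the kurtoses share.

2. For any data record, a vector $\mathbf w$ with $\mathbf g(\mathbf w)\neq\mathbf 0$ is fixed by (12) exactly when $\mathbf g(\mathbf w)$ is parallel to $\mathbf w$. Thus (12) and FastICA solve the same estimating equation.

3. The gain comes from the slowest runs. By (20), the probability that (12) has not reached a fixed ICI level after $t$ iterations is $O(4^{-t})$. In an individual run that is already close to a solution, FastICA remains faster.

## 5. THE UNIQUENESS OF THE FASTICA ALGORITHM

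Prewhitening determines $\mathbf v$ only up to an orthogonal transformation, so it is natural to require that a rule commute with such transformations. We call a $C^2$ rule *isotropic* if it does so and also ignores the length of $\mathbf g$.

Write $\mathbf g/\|\mathbf g\|=\cos\alpha\,\mathbf w+\sin\alpha\,\mathbf u$, where $0\le\alpha\le\pi$ and $\mathbf u$ is a unit vector orthogonal to $\mathbf w$. By reflection symmetry, the output of an isotropic rule either lies in the plane of $\mathbf w$ and $\mathbf u$ or is orthogonal to it. Continuity from $\alpha=0$ excludes the second case. Hence

$$\Phi(\mathbf w,\mathbf g)=\cos\varphi(\alpha)\,\mathbf w+\sin\varphi(\alpha)\,\mathbf u \tag{21}$$

for a *profile* $\varphi\in C^2[0,\pi]$ with $\varphi(0)=0$ and $\varphi(\pi)\in\pi\mathbb Z$. A profile defines an update in every dimension. FastICA has $\varphi(\alpha)=\alpha$, and (5) has $\tan\varphi=\eta\tan\alpha$.

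**Theorem 3:** *If an isotropic rule has $\rho\le1/3$ for every two-source mixture, then $\varphi(\alpha)=\alpha$ on $[0,\pi]$. That is, the rule is FastICA.*

*Proof:* Extend $\varphi$ to an odd function on $\mathbb R$ with $\varphi(\alpha+2\pi)=\varphi(\alpha)+2\varphi(\pi)$. In the basis $\mathbf a_1,\mathbf a_2$, write $\mathbf w=[\cos\theta\ \ \sin\theta]^T$ and $\mathbf g=\|\mathbf g\|\,[\cos\psi\ \ {-\sin\psi}]^T$. Then $\tan\psi=-(\kappa_2/\kappa_1)\tan^3\theta$, and

$$F(\theta)=\theta-\varphi(\theta+\psi)\pmod\pi,\qquad F'(\theta)=1-\varphi'(\theta+\psi)\left(1+\frac{3\sin2\psi}{\sin2\theta}\right). \tag{22}$$

The map $F$ is odd. Every pair $(\theta,\psi)$ with $\sin2\theta\sin2\psi\ne0$ occurs for some mixture: take $\kappa_1=\epsilon\cos\psi/\cos^3\theta$ and $\kappa_2=-\epsilon\sin\psi/\sin^3\theta$ with $\epsilon>0$ small.

*Step 1: The slope at zero.* The profile $\tilde\varphi(\alpha)=\varphi(\pi)-\varphi(\pi-\alpha)$ acts on $\mathbf g$ as $\varphi$ acts on $-\mathbf g$. After rescaling, the negatives of any two kurtoses are again kurtoses. So $\tilde\varphi$ also satisfies the hypothesis.

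In the proof of Theorem 1 with $\kappa=-1$, the rule (21) has $\eta=\varphi'(\pi)$. By (8), (9), and (11), $\varphi'(\pi)=1$. The same conclusion for $\tilde\varphi$ gives $\varphi'(0)=1$. Hence $\Delta(\alpha)=\varphi(\alpha)-\alpha$ satisfies

$$\Delta(\alpha)=O(\alpha^2),\qquad\Delta'(\alpha)=O(\alpha)\qquad(\alpha\to0). \tag{23}$$

*Step 2: A differential inequality.* Let $(0,\alpha_1)$ be the largest interval of this form in $(0,\pi)$ on which $0<\varphi<\pi$. On it, define the continuous functions

$$D=\sin\varphi+3\sin(2\alpha-\varphi),\qquad L=\varphi'D/\sin\varphi.$$

Suppose that $\sin(2\alpha-\varphi(\alpha))\ne0$. Choose a mixture for which $\theta=\varphi(\alpha)/2$ and $\psi=\alpha-\theta$ occur together. By (22), $F(\theta)=-\theta$, so $\pm\theta$ is a non-separating two-cycle with multiplier $(1-L(\alpha))^2$. Lemma 1(a) forces $|1-L(\alpha)|\ge3$.

By continuity, this inequality holds on the closure of the set of such $\alpha$. Off that closure, $2\alpha-\varphi$ is locally a constant multiple of $\pi$, and $L=2$. Thus $L$ takes its values in $(-\infty,-2]\cup\{2\}\cup[4,\infty)$. Since $L$ is continuous and $L(0^+)=4$, we have $L\ge4$ throughout $(0,\alpha_1)$.

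In particular, $\varphi'$ and $D$ never vanish on this interval, so both are positive. The inequality $L\ge4$ can now be rearranged as

$$\Delta'\ge\frac{6\cos\alpha\,\sin\Delta}{D}=h\Delta,\qquad h=\frac{6\cos\alpha}{D}\cdot\frac{\sin\Delta}{\Delta}, \tag{24}$$

where $\sin\Delta/\Delta$ is taken to be one at $\Delta=0$. The function $h$ is continuous, and (23) gives $h=3/(2\alpha)+O(1)$ near zero.

Fix $\alpha_0\in(0,\alpha_1)$. By (24), $\Delta(\alpha)\exp(-\int_{\alpha_0}^\alpha h)$ is non-decreasing. It is $O(\alpha^2\cdot\alpha^{-3/2})$ as $\alpha\to0$, so it is non-negative. Using also $\varphi'>0$ and the definition of $\alpha_1$, we obtain

$$\varphi(\alpha)\ge\alpha\ \text{ on }[0,\alpha_1],\qquad\varphi(\alpha_1)=\pi. \tag{25}$$

*Step 3: $\alpha_1$ is $\pi/2$ or $\pi$.* Suppose that $\sin2\alpha_1\ne0$, and put $\psi=\alpha_1-\theta$. The ratio

$$\frac{\sin2\psi}{\sin2\theta}=\sin2\alpha_1\cot2\theta-\cos2\alpha_1$$

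equals $-1/3$ for some $\theta\in(0,\pi/2)$. For the corresponding mixture, (22) shows that $\theta$ is a non-separating fixed point with $F'(\theta)=1$. Lemma 1(a) gives $\rho=1$, a contradiction.

*Step 4: $\alpha_1\ne\pi/2$.* Suppose that $\alpha_1=\pi/2$. We will find a mixture in which runs that leave a two-cycle return to it often enough to make $\rho>1/3$.

Let $d=\varphi'(\pi/2)$. As $\sigma\to0^+$, we have $0<D(\pi/2-\sigma)=(4d-6)\sigma+o(\sigma)$, so $d\ge3/2$. Take $\kappa_1=\delta^4$ and $\kappa_2=-1$, with $\delta>0$ small. Since $F$ is odd, the ICI is unchanged if we iterate $G=-F$ instead, where

$$G(\theta)=\varphi(\theta+\psi)-\theta=\psi+\Delta(\theta+\psi),\qquad\psi=\arctan(\delta^{-4}\tan^3\theta).$$

Define the intervals

$$I=[\delta^2/2,\,2\delta^2],\qquad J=[\delta,\,2\delta],\qquad S=[\delta^2/2,\,2\delta],\qquad R=\{\theta\in S:\psi\le3\delta\}.$$

On $R$ we have $\theta=O(\delta^{5/3})$, so $R$ and $J$ are disjoint. Let $\nu$ be the measure $d\theta/\theta$. The positive constants $c$ and $C$ below do not depend on $\delta$.

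First consider $G$ on $R$. There, $\psi=\delta^{-4}\theta^3(1+O(\delta^2))$, $\theta\le5\psi$, and $d\psi/d\theta=(3\psi/\theta)(1+O(\psi^2))$. Together with (23), these give

$$G(\theta)=\delta^{-4}\theta^3(1+O(\delta)),\qquad\frac{d\log G}{d\log\theta}=3+O(G). \tag{26}$$

Thus $G$ is increasing on $R$, and its image contains $S$. Let $A:S\to R$ be its inverse. For Borel sets $V$, (26) gives

$$\nu(AV)\ge\tfrac14\nu(V)\ \ (V\subset S),\qquad\nu(AV)\ge\tfrac13(1-C\delta^2)\,\nu(V)\ \ (V\subset I). \tag{27}$$

In the coordinate $Y=\theta/\delta^2$, (26) shows that $G(Y)\ge Y^2$ on the part of $R$ where $Y\ge2$. Hence $A(Y)\le\max(2,\sqrt Y)$. It follows that $AI\subset I$, and that $A^nS\subset I$ for $n=\lceil\log_2\log_2(2/\delta)\rceil$.

Next consider $G$ on $J$. For $\theta=\delta x$ with $1\le x\le2$, we have $\psi=\pi/2-\delta x^{-3}+O(\delta^3)$. Therefore

$$G(\theta)-\pi=\delta\,[\,d\,(x-x^{-3})-x\,]+O(\delta^2),\qquad|G'(\theta)|\le C.$$

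The bracket equals $-1$ at $x=1$ and is at least $13/16$ at $x=2$. So $G-\pi$ maps $J$ onto an interval containing $I$. For $V\subset I$, let $BV=\{\theta\in J:G(\theta)-\pi\in V\}$. Its Lebesgue measure is at least $1/C$ times that of $V$, and so

$$\nu(BV)\ge c\,\delta\,\nu(V). \tag{28}$$

Now define subsets of $I$ by $V_t=\emptyset$ for $t<0$, $V_0=I$, and

$$V_t=AV_{t-1}\ \cup\ A^nBV_{t-n-1}\qquad(t\ge1).$$

By induction, a run started in $V_t$ lies in $I$ modulo $\pi$ at iteration $t$, and it lies in $R$ at iterations $0,\dots,\min(t,n-1)$. For $t>n$, the two sets in the union are disjoint: at iteration $n$, runs from the first are in $R$ and runs from the second are in $J$. By (27) and (28),

$$\nu(V_t)\ge\omega_1\nu(V_{t-1})+\omega_2\nu(V_{t-n-1}),\qquad\omega_1=\tfrac13(1-C\delta^2),\quad\omega_2=c\,\delta\,4^{-n}. \tag{29}$$

Since $(3/4)^n\ge2^{-n}\ge1/(2\log_2(2/\delta))$, we have for small $\delta$

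$$3\omega_1+3^{n+1}\omega_2\ \ge\ 1-C\delta^2+\frac{c\,\delta}{\log_2(2/\delta)}\ >\ 1.$$

Fix such a $\delta$, and choose $\zeta>1/3$ with $\omega_1\zeta^{-1}+\omega_2\zeta^{-n-1}\ge1$. The values $\nu(V_0),\dots,\nu(V_n)$ are positive, so (29) shows by induction that $\zeta^{-t}\nu(V_t)$ is bounded away from zero. For runs started in $V_t$, we have $ICI_t\ge\tan^2(\delta^2/2)$. Hence $\rho\ge\zeta>1/3$, a contradiction.

*Step 5: Conclusion.* We have shown that $\alpha_1=\pi$. By (25), $\varphi(\pi)=\pi$ and $\varphi(\alpha)\ge\alpha$ on $[0,\pi]$. The same result for $\tilde\varphi$ reads $\pi-\varphi(\pi-\alpha)\ge\alpha$, which is the reverse inequality. ∎

*Implications:* The (1/3)rd Rule determines the update at every angle between $\mathbf w$ and $\mathbf g$, including angles that occur only far from a solution. A requirement on the local order of convergence cannot do this, because it constrains $\varphi$ only near $0$ and $\pi$.

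## 6. EXAMPLES

Three two-source cases illustrate the results. All values below are analytical.

*Equal kurtoses.* For FastICA, the exact expression in [3] gives

$$E\{ICI_t\}=\frac4\pi\int_0^1\frac{x^{2\cdot3^t}}{1+x^2}\,dx\ge\frac2{\pi(2\cdot3^t+1)}.$$

For the update (12), the bound (14) is $(\sqrt2/6)(t+2)4^{-t}$. This upper bound lies below the FastICA value for every $t\ge7$, so the improvement appears within a practical number of iterations.

*Opposite kurtoses.* Let $\kappa_1=-\kappa_2>0$. The update (12) has $\varphi(\pi/2)=\pi/2$ and $\varphi'(\pi/2)=2/3$. By (22), $\theta=\pm\pi/4$ is a two-cycle with $F'=-5/3$, so $\rho\ge3/5$. The sign condition in Theorem 2(b) therefore cannot be dropped.

*A cubically convergent competitor.* The profile $\varphi(\alpha)=\alpha+(\pi/12)\sin^3 2\alpha$ differs from that of FastICA only at third order near $0$ and $\pi$. It therefore converges at least cubically at every separating direction. At $\alpha=\pi/4$, however, $\varphi=\pi/3$, $\varphi'=1$, and $L=1+\sqrt3$. The mixture chosen in Step 2 above then has $\rho\ge1/\sqrt3$. On that mixture, this rule gains at most half as many decibels per iteration as FastICA on average.

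## 7. CONCLUSIONS

We have determined the best source-independent average convergence rate of smooth memoryless kurtosis-based rules for any number of sources. It is 1/3 for arbitrary kurtoses, and FastICA is the only isotropic rule that attains it on all two-source mixtures. It is 1/4 for kurtoses of a common sign, where giving up cubic local convergence improves the average ICI. The analysis assumes noiseless mixtures and exact expectations. It does not cover time-varying step sizes, updates with memory, or methods that compute additional moments.

## 8. REFERENCES

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, no. 7, pp. 1483-1492, 1997.

[2] S.C. Douglas, "On the convergence behavior of the FastICA algorithm," *Proc. Fourth Symp. Indep. Compon. Anal. Blind Signal Separation*, pp. 409-414, 2003.

[3] S.C. Douglas, "A statistical convergence analysis of the FastICA algorithm for two-source mixtures," *Proc. 39th Asilomar Conf. Signals, Syst., Comput.*, 2005.

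[4] S.C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. 6th Int. Conf. Indep. Compon. Anal. Blind Signal Separation*, 2006.

[5] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks*, vol. 10, no. 3, pp. 626-634, 1999.

[6] P.A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Networks*, vol. 14, pp. 943-949, 2003.

[7] H. Shen, M. Kleinsteuber, and K. Hüper, "Local convergence analysis of FastICA and related algorithms," *IEEE Trans. Neural Networks*, vol. 19, no. 6, pp. 1022-1032, 2008.

[8] V. Zarzoso and P. Comon, "Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size," *IEEE Trans. Neural Networks*, vol. 21, no. 2, pp. 248-261, 2010.

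[9] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér-Rao bounds for linear independent component analysis," *IEEE Trans. Signal Processing*, vol. 54, no. 4, pp. 1189-1203, 2006.

[10] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[11] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Inventiones Mathematicae*, vol. 29, pp. 181-202, 1975.

[12] L.P. Kadanoff and C. Tang, "Escape from strange repellers," *Proc. Natl. Acad. Sci. USA*, vol. 81, pp. 1276-1279, 1984.
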